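\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{An equal-area proof of graph identifiability\\ in structured process convolution models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background:}
StructGP is a multi-task Gaussian process whose convolution filters encode a
directed acyclic graph. Lerner et al.\ proved that this graph is identifiable,
even after internal standardization. Their proof uses linear independence of
exponentials to characterize root nodes, deflates the spectrum recursively,
and excludes a global rescaling by a separate argument.

\smallskip\noindent\textbf{Results:}
We replace these steps by one short induction. It rests on the observation
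that the Fourier transform of every self-filter is positive and has area
$2\pi$, whatever its length-scale. One such transform therefore cannot lie
above another unless the two coincide. This determines the filters and the
global scale together, and proves the theorem under its original assumptions.

\smallskip\noindent\textbf{Conclusion:}
Identifiability follows from acyclicity, a sum of squares, and one integral.
The Gaussian shape of the filters is not needed.
\end{abstract}

\section{Introduction}

A dependency graph learned from clinical time series can be interpreted only
if the distribution of the data determines it. For Gaussian models this
requires a restriction on the parameters, since a positive definite matrix has
a Cholesky factor in every ordering of the variables.

A classical restriction is equality of the error variances
\cite{peters,loh,chen}, which has also been used for time series, one
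frequency at a time \cite{dallakyan}. The StructGP model
\cite{lerner25,lerner26} instead fixes the peak height of each task's own
filter and leaves its width unknown. The main identifiability theorem of
Lerner et al.\ \cite[Additional file~1, Section~S3.2]{lerner26} states that
this determines the graph, even when each task is standardized in a way that
preserves its signal-to-noise ratio (SNR). Their proof recognizes a root of
the graph by the exact Gaussian form of its spectrum.

In this work, we use only the fact that a fixed height at time zero is a fixed
area in frequency. We make two contributions: (i) a short, self-contained proof
of the full theorem, consisting of Proposition~\ref{prop:unique} and the
reduction in Theorem~\ref{thm:main}, and (ii) an extension, by the same proof,
to non-Gaussian and delayed filters.

\section{Methods}

\subsection{The StructGP model}

Following \cite{lerner26}, consider a $k\times k$ filter with entries
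\[
    H_{vu}(t)=S_{vu}\exp(-t^2/\ell_{vu}),
    \qquad S_{vu}\in\mathbb R,\quad S_{vv}=1,\quad \ell_{vu}>0 .
\]
Its graph $\mathcal G_H$ has an edge $u\to v$ whenever $u\neq v$ and
$H_{vu}\not\equiv0$. We call $H$ \emph{admissible} if $\mathcal G_H$ is
acyclic, so that $H$ is lower triangular in some unknown ordering of the
tasks. The length-scales need not be distinct.

The latent process is $X=H*w$, where $w$ consists of $k$ independent standard
Gaussian white noises. With
$\widehat f(\omega)=\int_{\mathbb R}f(t)e^{-i\omega t}\,dt$, its covariance
and spectral density are
\begin{equation}\label{eq:spectrum}
    \Gamma_H(\tau)=\int_{\mathbb R}H(s+\tau)H(s)^\top ds,
    \qquad
    \widehat\Gamma_H(\omega)=\widehat H(\omega)\widehat H(\omega)^* .
\end{equation}

\paragraph{Equal areas.}
The entries
$\widehat H_{vu}(\omega)=S_{vu}\sqrt{\pi\ell_{vu}}\,e^{-\ell_{vu}\omega^2/4}$
are continuous. On the diagonal they are positive, and Fourier inversion at
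$t=0$ gives their area:
\begin{equation}\label{eq:area}
    \widehat H_{vv}>0,
    \qquad
    \int_{\mathbb R}\widehat H_{vv}(\omega)\,d\omega
    =2\pi H_{vv}(0)=2\pi .
\end{equation}

\subsection{The standardized observation model}

A parameter $\theta=(H,\sigma)$ consists of an admissible filter and a noise
level $\sigma>0$ shared by all tasks. Both are unknown. Let $D$ be the
diagonal matrix of latent standard deviations,
$D_{vv}=\Gamma_{H,vv}(0)^{1/2}>0$. The SNR-preserving standardized
observations are
\[
    \widetilde Y(t)=D^{-1}\bigl(X(t)+\varepsilon(t)\bigr),
\]
where the $\varepsilon(t)\sim\mathcal N(0,\sigma^2I_k)$ are independent of
each other and of $X$. Their covariance at lag $\tau$ is
$R_\theta(\tau)+N_\theta\mathbf 1_{\{\tau=0\}}$, with latent part and nugget
\begin{equation}\label{eq:standardized}
    R_\theta(\tau)=D^{-1}\Gamma_H(\tau)D^{-1},
    \qquad
    N_\theta=\sigma^2D^{-2}.
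\end{equation}

\section{Results}

\subsection{Identifiability in the raw model}

\paragraph{Comparison of two filters.}
We allow an unknown global scale from the start, so that one argument serves
both the raw and the standardized model.

\begin{proposition}[Uniqueness of the filter and the scale]\label{prop:unique}
Let $H$ and $H'$ be admissible. If $\Gamma_H=a^2\Gamma_{H'}$ for some $a>0$,
then $a=1$ and $H=H'$.
\end{proposition}

\begin{proof}
Exchanging $H$ and $H'$ if necessary, assume $a\geq1$. Number the tasks so
that $H$ is lower triangular; $H'$ is not assumed triangular in this
numbering. Put $A=\widehat H$ and $B=a\widehat{H'}$, so that $AA^*=BB^*$ by
\eqref{eq:spectrum}.

We show by induction on $r=1,\dots,k$ that $A$ and $B$ have the same $r$th
column, as functions of $\omega$. Suppose that all earlier columns agree.
Their contributions to entry $(v,r)$ of $AA^*=BB^*$ cancel, and $A_{ru}=0$ for
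$u>r$, so
\begin{equation}\label{eq:column}
    A_{vr}A_{rr}=B_{vr}B_{rr}+\sum_{u>r}B_{vu}\overline{B_{ru}},
    \qquad v=1,\dots,k .
\end{equation}
For $v=r$ this reads $A_{rr}^2=B_{rr}^2+\sum_{u>r}|B_{ru}|^2$. Both diagonal
entries are positive, so $A_{rr}\geq B_{rr}$ at every frequency. By
\eqref{eq:area},
\begin{equation}\label{eq:squeeze}
    0\leq\int_{\mathbb R}(A_{rr}-B_{rr})\,d\omega=2\pi(1-a)\leq0 .
\end{equation}
Hence $a=1$ and, by continuity, $A_{rr}=B_{rr}$. The sum of squares must then
vanish, so $B_{ru}=0$ for all $u>r$. Dividing \eqref{eq:column} by $A_{rr}$
now gives $A_{vr}=B_{vr}$ for every $v$, which completes the induction. Thus
$\widehat H=\widehat{H'}$, and $H=H'$.
\end{proof}

\paragraph{Population marginal likelihood.}
The likelihood formulation follows by the standard argument also used in
\cite[Section~S3.1]{lerner26}; it is not needed for Theorem~\ref{thm:main}.
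Let $T$ be a random finite set of task--time pairs, and let the raw
observations satisfy $y\mid T\sim\mathcal N(0,C_\theta(T))$. In this paragraph
the noise may be absent, known, or separately identifiable. As in
\cite{lerner26}, assume that
$M(\theta)=\mathbb E_{\theta_0}\log p_\theta(y\mid T)$ is well defined, with
$M(\theta_0)$ finite, and that the design is rich enough for
$C_\theta(T)=C_{\theta_0}(T)$ almost surely to imply $\Gamma_H=\Gamma_{H_0}$.
Here $H_0$ is the true filter, assumed admissible.

\begin{proposition}[Maximizers of the population likelihood]\label{prop:ml}
Every maximizer of $M$ with an admissible filter $H$ satisfies $H=H_0$, and
hence $\mathcal G_H=\mathcal G_{H_0}$.
\end{proposition}

\begin{proof}
The difference $M(\theta_0)-M(\theta)$ equals
$\mathbb E_T\operatorname{KL}\bigl(\mathcal N(0,C_{\theta_0}(T))\,\|\,
\mathcal N(0,C_\theta(T))\bigr)\geq0$. At a maximizer it vanishes, so the two
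covariance matrices agree almost surely. Thus $\Gamma_H=\Gamma_{H_0}$, and
Proposition~\ref{prop:unique} applies.
\end{proof}

\subsection{Identifiability after internal standardization}

We keep the design assumption of \cite[Section~S3.2]{lerner26}.

\begin{assumption}[Nugget separation]\label{ass:nugget}
The law of the standardized observations determines both the function
$R_\theta$ and the matrix $N_\theta$.
\end{assumption}

This holds automatically for the law of the whole process $\widetilde Y$,
because the continuous function $R_\theta$ is determined by its values at
nonzero lags.

\begin{theorem}[Identifiability of the standardized model; Lerner et al.\
\cite{lerner26}]\label{thm:main}
Under Assumption~\ref{ass:nugget}, suppose that $\theta=(H,\sigma)$ and
$\theta'=(H',\sigma')$ give the same standardized observation law. Then $H=H'$
and $\sigma=\sigma'$. In particular, $\mathcal G_H=\mathcal G_{H'}$.
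\end{theorem}

\begin{proof}
By \eqref{eq:standardized}, the law determines
\[
    N_\theta^{-1/2}R_\theta(\tau)N_\theta^{-1/2}=\sigma^{-2}\Gamma_H(\tau).
\]
Hence $\Gamma_H=(\sigma/\sigma')^2\Gamma_{H'}$. Apply
Proposition~\ref{prop:unique} with $a=\sigma/\sigma'$.
\end{proof}

\paragraph{Remark on the parameters.}
Equality of the filters identifies the amplitude matrix $S=H(0)$, and also
$\ell_{vu}$ whenever $S_{vu}\neq0$. The theorem in \cite{lerner26} is stated
for the graph, although its proof also yields these parameters and $\sigma$.

\subsection{Latent pathways and other filter shapes}

\paragraph{LP-StructGP.}
The conditional result of \cite[Section~S3.3]{lerner26} follows from
Proposition~\ref{prop:unique} by the reduction given there. The latent
trajectory of a subject is $H*w_0+\sum_{j=1}^p g_j*H*w_j$, with independent
$k$-dimensional white noises $w_j$ and scalar pathway filters $g_j$. Its
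spectral density is
\[
    \Bigl(1+\sum_{j=1}^p|\widehat g_j(\omega)|^2\Bigr)\,
    \widehat\Gamma_H(\omega).
\]
If the $g_j$ are held fixed and the observations determine this density,
division by the positive scalar factor determines $\Gamma_H$, and hence $H$.

\paragraph{Non-Gaussian filters.}
Let $H$ have real entries in $L^1(\mathbb R)\cap L^2(\mathbb R)$, identified
up to null sets. Suppose that its graph is acyclic and that each $H_{vv}$ is
continuous and satisfies \eqref{eq:area}. Then $\widehat H$ and $\Gamma_H$ are
continuous, \eqref{eq:spectrum} holds, and $D$ is invertible. The proofs above
used nothing else about the filters, so Proposition~\ref{prop:unique} and
Theorem~\ref{thm:main} hold with $H$ and $H'$ ranging over this whole class.
For example, a self-filter may be $e^{-|t|/\ell}$, whose transform is
$2\ell/(1+\ell^2\omega^2)$, and the off-diagonal filters may be delayed,
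one-sided, or of varying sign. Their shapes need not be known.

\section{Discussion}

The original proof \cite[Sections~S3.1--S3.2]{lerner26}, which is the only
earlier one we know, reaches the content of Proposition~\ref{prop:unique} in
four steps. It proves linear independence of exponentials through a
Vandermonde system. It deduces that a node is a root exactly when its residual
spectrum is a single, correctly normalized Gaussian. It then reconstructs the
factor by repeated root detection and deflation, checking that the procedure
recovers every competing factor. Finally, it excludes a global rescaling by
applying linear independence again, at a root of each graph.

Here, the one-line comparison \eqref{eq:squeeze} replaces the first, second,
and fourth steps. Since roots no longer have to be detected, the third step
reduces to cancelling equal terms in one fixed ordering. Coinciding
length-scales and multiple roots need no separate discussion.

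The comparison works because it integrates the first power of
$\widehat H_{vv}$. Integrating its square gives the variance contributed by
the self-filter, $\frac1{2\pi}\int\widehat H_{vv}^2=\sqrt{\pi\ell_{vv}/2}$,
which depends on the unknown length-scale.

\subsection{Related Work}

The model, the identifiability statements for Gaussian filters, and the use of
the shared nugget to reduce taskwise scales to one global scale are due to
Lerner et al.\ \cite{lerner26}. The proof of Theorem~\ref{thm:main} condenses
that reduction into one identity. Their standardization adapts that of
Ormaniec et al.\ \cite{ormaniec}, and the reading of $\widehat H$ as a
spectral Cholesky factor comes from \cite{lerner25}. Column-by-column
elimination is the textbook proof that a Cholesky factor is unique, and it
also underlies the deflation in \cite{lerner26}. What we add is the use of
\eqref{eq:area} in \eqref{eq:squeeze}.

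When all length-scales in both models are equal, the substitution
$S=(I-W)^{-1}$, with $W$ an acyclic coefficient matrix, turns
Proposition~\ref{prop:unique} into the equal-variance theorem of Peters and
B\"uhlmann \cite{peters}; see also \cite{loh}. Chen, Drton, and Wang
\cite{chen} gave a short inductive proof of that theorem, in which the
variance of a non-root exceeds the error variance by a sum of squares. The
case $v=r$ of \eqref{eq:column} is the same idea. Dallakyan \cite{dallakyan}
applies it at each frequency, assuming equal noise variances across nodes.
These results do not apply directly to StructGP, where the functions
$\widehat H_{vv}^2$ are unknown and cross one another when the length-scales
differ. For functional data, Li and Tan \cite{litan} also pass to a scalar
summary, ordering nodes by a norm of their conditional covariance operators.

\section{Limitations and perspectives}

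Like the original theorem, our result concerns the population law. It gives
neither a finite-sample guarantee nor a causal interpretation of the edges,
and the standardized case still requires a shared, positive noise variance.
Our proof compares two candidate filters, whereas the original one also
describes how to reconstruct the filter from the spectrum. A quantitative
version of \eqref{eq:squeeze} for estimated spectra would be a natural step
toward finite-sample recovery.

\section{Conclusion}

Unit self-filter amplitudes give all diagonal entries of the StructGP spectral
factor the same area. Inserting this fact into the uniqueness proof for the
Cholesky factorization identifies the graph, the filters, and the noise level
in a single induction.

\end{document}
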